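# On the Number of Moments Needed for Perfect Clustering of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuesta-Albertos and Dutta showed that finitely many fully observed curves from certain mixtures of Gaussian processes can be clustered perfectly, using only the covariance operator of the mixture. We determine how many exact moments of the mixture are needed to extend this to all mixtures of at most $J$ mutually singular Gaussian processes, when the sample contains a curve from each population. The answer is $2J$. With the moments up to order $2J-1$, no procedure beats guessing in the worst case, even if the populations differ only in location. With the moments up to order $2J$, a Borel function of the sample returns the true partition almost surely, together with all weights, means and covariances. The moments alone may not identify the mixture before order $4J-2$. If the standardized covariances differ pairwise by operators which are not Hilbert–Schmidt, then four moments suffice for clustering, whatever the number of populations, and three do not.

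## 1 Introduction

Our observations are curves in $\mathbb H=L^2[0,1]$, with the usual inner product $\langle\cdot,\cdot\rangle$. By the Hájek–Feldman property (HFp), two Gaussian distributions (GDs) on $\mathbb H$ are equivalent or mutually singular. We call $\mathbb P=\sum_h\pi_h\mathbb P_h$ a *singular mixture* if the weights are positive and the finitely many GDs $\mathbb P_h=N(\mu_h,\Sigma_h)$ are pairwise singular. Anyone who knows these components can cluster a sample without error.

Cuesta-Albertos and Dutta (2016), henceforth CD, found that far less knowledge can be enough. Let $\Sigma$ be the covariance of $\mathbb P$, and let a subscript $d$ denote projection on its first $d$ eigenfunctions. In their Section 2.2, CD fix a sample containing a curve from each population and compute

$$D_d^{\Sigma}(z,z')=\frac1d\big\|\Sigma_d^{-1/2}(z-z')_d\big\|^2 .$$

As $d\to\infty$, these distances separate two populations, provided the limits $L_S^h=\lim_d\frac2d\operatorname{trace}(\Sigma_d^{-1}\Sigma_{hd})$ exist and differ. CD note that this leaves out some singular mixtures, including all those whose populations differ only in location. They suggest higher powers of $\Sigma_d^{-1/2}$ as a remedy.

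We ask how much must be known about $\mathbb P$ to reach every singular mixture with at most $J$ components. Our central result, Theorems 2.2 and 2.3, is that in the setting of CD the moments up to order $2J$ are necessary and sufficient. In particular, no statistic built from the pooled covariance can settle the location problem in general.

Perfect classification was studied by Delaigle and Hall (2012) and linked to the HFp by Berrendero et al. (2018). Delaigle et al. (2019) obtain perfect clustering of two populations as the sample size grows. Vidal (2026) relates fourth moments to singularity under a mean shift.

The closest results concern identification from moments. Moments up to order $4J-2$ identify any mixture of $J$ Gaussians (Kalai et al., 2010; Moitra and Valiant, 2010; apply the univariate result to each projection). To our knowledge, this was the best bound available for our problem, and Section 2.4 shows that identification from moments alone cannot improve it. Order $2J$ identifies mixtures with a *common* covariance (Lindsay, 1989; Bui, 2026), and order six identifies *generic* mixtures in high dimension (Blomenhofer, 2023). We assume neither property.

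In $\mathbb R^d$, Bakshi and Kothari (2020) and Diakonikolas et al. (2020) cluster well separated Gaussians by distinguishing Frobenius separation from separation along one direction. Our proof uses a similar distinction. Anderson et al. (2024) use moments to find low-dimensional separating subspaces for centered or homoscedastic mixtures. These papers provide algorithms, which we do not, while our concern is the exact order.

The lower bound adapts the "parallel pancakes" of Diakonikolas et al. (2017). Related bounds for two components appear in Verzelen and Arias-Castro (2017) and Davis et al. (2021). The main new point is that one further moment overcomes this obstruction and every other one. This does not follow from the HFp. Uncountably many mixtures may share the given moments, and an uncountable family of pairwise singular laws need not be separated by any single statistic (Mauldin et al., 1983).

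Section 2 states the theorems and gives examples. Section 3 describes the three steps of the construction. The proofs are in Appendix I.

Throughout, $V_d$ is the span of the first $d$ members of a fixed orthonormal basis of $\mathbb H$. We write $z_d$ and $S_d$ for the projection of a curve and the compression of an operator to $V_d$. Degenerate GDs are allowed. The symbol $A^+$ denotes the Moore–Penrose inverse.

## 2 Clustering with Known Moments

Let $\mathcal M_J$ be the class of singular mixtures with at most $J$ components. A *sample with labels* $c=(c_1,\dots,c_N)$ consists of independent curves $Z_i\sim\mathbb P_{c_i}$. Its true partition groups the indices with equal labels. The sample, or its label vector, is *complete* if every component occurs. Let $M_k(\mathbb P)$ be the collection of moments $\int\langle z,u\rangle^j\,d\mathbb P(z)$, for $u\in\mathbb H$ and $j\le k$.

**Definition 2.1.** A *procedure of order $k$* assigns to each value of $M_k(\mathbb P)$ a Borel map from $\mathbb H^N$ to the partitions of $\{1,\dots,N\}$.

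The procedure of CD has order two.

### 2.1 Fewer than $2J$ moments

Let $S(N,J)$ be the number of partitions of $N$ objects into $J$ nonempty groups. A uniform guess among them succeeds with probability $1/S(N,J)$.

**Theorem 2.2.** *Let $N>J\ge2$, let $\epsilon>0$, and let $\Sigma$ be an injective covariance. For every procedure of order $2J-1$, there are a singular mixture $\mathbb P$ of $J$ GDs and a complete label vector with the following properties.*

*(a) The covariance of $\mathbb P$ is $\Sigma$, and its components share an injective covariance $\Sigma_0$.*

*(b) If $V_d$ is spanned by the first $d$ eigenfunctions of $\Sigma$, then $\lim_dD_d^{\Sigma_0}(\mu_h,\mu_k)$ exists and is positive for all $h\ne k$.*

*(c) The procedure returns the true partition with probability at most $1/S(N,J)+\epsilon$.*

**Remark 2.2.1.** By (b), the supervised classifier of CD with known parameters is asymptotically perfect for each pair of these populations. Yet, already for $J=2$, the bound (c) applies to every rule based on powers of $\Sigma_d^{-1/2}$, however the power and the dimension are chosen. It also applies to rules which estimate $\Sigma$ from the sample. The unfavorable mixture depends on $N$, so there is no conflict with consistency as $N\to\infty$ for a fixed mixture.

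### 2.2 Moments up to order $2J$

**Theorem 2.3.** *For all $J$ and $N$, there is a procedure of order $2J$ which returns the true partition with probability one, for every $\mathbb P\in\mathcal M_J$ and every complete sample of size $N$ from it. Moreover, a Borel function of the sample, depending only on $M_{2J}(\mathbb P)$, almost surely returns the exact weight, mean and covariance of each cluster.*

Thus, for $N>J\ge2$, the least order which permits perfect clustering of complete samples throughout $\mathcal M_J$ is $2J$.

**Remark 2.3.1.** Only an upper bound on the number of populations is needed. There are no conditions on eigenvalues and no limit conditions. For an i.i.d. sample from $\mathbb P$, the probability of failure is at most $\sum_h(1-\pi_h)^N$.

**Remark 2.3.2.** The theorem concerns exact moments and fully observed curves. We claim neither computability nor stability under errors in the moments. We do not know whether completeness can be dropped when only the partition is wanted.

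### 2.3 Populations separated by their covariances

Let $B$ be a covariance, and let $H_B$ be the completion of $\mathbb H/\ker B$ for the inner product $\langle Bu,u'\rangle$. A symmetric operator $D$ is *dominated* by $B$ if $|\langle Du,u\rangle|\le C\langle Bu,u\rangle$ for some $C$ and all $u$. A curve $\mu$ is dominated if $\mu\otimes\mu$ is.

A dominated $D$ defines, through its quadratic form, a bounded operator on $H_B$. Similarly, a dominated $\mu$ defines a vector of $H_B$. Let $\|D\|_B\in[0,\infty]$ be the Hilbert–Schmidt norm of $D$ on $H_B$. For injective $B$, this is the Hilbert–Schmidt norm of $B^{-1/2}DB^{-1/2}$.

Let $\mathcal M^*$ consist of all finite mixtures of GDs such that $\|\Sigma_h-\Sigma_k\|_\Sigma=\infty$ for $h\ne k$, where $\Sigma$ is the covariance of the mixture. By the Cauchy–Schwarz inequality, $\mathcal M^*$ contains every mixture whose limits $L_S^h$ exist and are distinct.

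**Theorem 2.4.** *(a) For $\mathbb P\in\mathcal M^*$, there is a Borel transformation of a single curve, depending only on $M_4(\mathbb P)$, which is almost surely constant on each population and takes different values on different populations. Hence one procedure of order four perfectly clusters every sample, complete or not, from every member of $\mathcal M^*$.*

*(b) Let $N>2$ and $\epsilon>0$. For every procedure of order three, there are a mixture in $\mathcal M^*$ of two centered GDs and a complete label vector for which the probability of success is at most $1/S(N,2)+\epsilon$.*

### 2.4 Examples with Gaussian processes

Fix an injective covariance $\Sigma_0$.

*Difference only in scale.* For distinct $a_h>0$, the mixture $\sum_{h\le J}\pi_hN(0,a_h\Sigma_0)$ is singular. Its odd moments vanish, and its moments of order $2j$ depend on the parameters only through $\sum_h\pi_ha_h^j$. Fixing these sums for $1\le j\le2J-2$ imposes $2J-2$ conditions on $2J-1$ parameters. The conditions are independent, by the confluent Vandermonde determinant. So a continuum of singular mixtures share all moments up to order $4J-3$. Theorem 2.3 says that one unlabeled curve per population replaces the last $2J-2$ orders of moments.

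*Two populations masked by a third.* Take centered components with covariances $\Sigma_0^2$, $2\Sigma_0^2$ and $\Sigma_0$. They are pairwise singular. However, $L_S^1=L_S^2=0$ and $\|\Sigma_1-\Sigma_2\|_\Sigma<\infty$. This mixture is covered by Theorem 2.3 but not by Theorem 2.4. It explains why the construction below standardizes a curve several times.

## 3 Construction of the Transformation

Fix a value $M$ of $M_{2J}$ attained in $\mathcal M_J$. The first step reduces the problem to finitely many parameters.

**Proposition 3.1.** *There are a finite-dimensional space $Y\subset\mathbb H$ and a finite-dimensional space $\mathcal Q$ of symmetric trace class operators, depending only on $M$, which contain the component means and covariances of every mixture of at most $J$ GDs with moments $M$.*

Let $W$ be the orthogonal projection on $Y$, and let $\mathcal Q_+$ be the cone of nonnegative members of $\mathcal Q$. Let $\mathcal K$ be the standard Borel space of nonempty closed convex subsets of $\mathcal Q_+$, with the Effros $\sigma$-field. For $K\in\mathcal K$, let $b(K)$ be a relative interior point, specified in Section C, and put

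$$B_K=b(K)+W,\qquad \mathcal V_K=\operatorname{span}(K-K).$$

If $D\in\mathcal V_K$, then $b(K)\pm tD\ge0$ for small $t>0$. Hence $B_K$ dominates all members of $\mathcal V_K$, $K$ and $Y$. We call $K$ *flat* if $\|D\|_{B_K}<\infty$ for all $D\in\mathcal V_K$.

The second step locates the covariance of a single curve in a flat set.

**Proposition 3.2.** *There are Borel maps $\tau:\mathcal Q_+\to\mathcal K$ and $T:\mathbb H\to\mathcal K$ such that $\tau(S)$ is flat and contains $S$, and $T(Z)=\tau(S)$ almost surely whenever $Z\sim N(\mu,S)$ with $\mu\in Y$ and $S\in\mathcal Q_+$.*

The third step uses the moments again, at a cost of two orders per population.

**Proposition 3.3.** *Let $K_1,\dots,K_n$ be flat, with $n\le J$. Let $\Theta$ be the set of parameters $\theta=(\pi_h,\mu_h,\Sigma_h)_{h\le n}$ of singular mixtures with moments $M$ and with $\Sigma_h\in K_h$ for all $h$.*

*(a) The set $\Theta$ is countable.*

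*(b) If $\theta,\theta'\in\Theta$ and $\mathbb P_h$ is equivalent to $\mathbb P'_h$ for every $h$, then $\theta=\theta'$.*

After $T$ has been applied to a complete sample, only countably many explanations of the data remain, and the HFp decides among them.

## Appendix I: Proofs and Mathematical Details

We use four known facts.

**(F1)** A nontrivial linear combination of $m$ univariate normal densities with distinct variances has at most $2(m-1)$ zeros (Kalai et al., 2010). Perturbing the variances shows that any combination of $m$ normal densities has at most $2(m-1)$ sign changes.

**(F2)** Two Gaussian sequences have equivalent laws if their means lie in $\ell^2$ and their covariance matrices are bounded, boundedly invertible and differ by a Hilbert–Schmidt matrix. This is part of the Hájek–Feldman theorem (see Bogachev, 1998).

**(F3)** For polynomials of bounded degree in jointly Gaussian variables, convergence in probability implies convergence in every $L^p$, $p<\infty$ (Janson, 1997, Chapter 6).

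**(F4)** If a Borel map between standard Borel spaces has countable fibers, then its domain splits into countably many Borel sets on each of which it is injective, with Borel image and Borel inverse. These are the Lusin–Novikov and Lusin–Souslin theorems (Kechris, 1995, Sections 15 and 18).

### A Proof of Theorem 2.2

Let $\xi_h$ and $\pi_h$, $h\le J$, be the nodes and weights of Gauss–Hermite quadrature. The law $\sum_h\pi_h\delta_{\xi_h}$ has the same first $2J-1$ moments as $N(0,1)$. Let $(\lambda_j,\phi_j)$ be the eigenpairs of $\Sigma$, with $\lambda_j$ nonincreasing, and let $g$ be a sequence of i.i.d. standard normal variables. For a unit vector $v\in\ell^2$, let $\mathbb P_h^v$ be the law of

$$\sum_j\lambda_j^{1/2}x_j\phi_j,\qquad x=g-\langle g,v\rangle v+\xi_hv,$$

where $\langle g,v\rangle=\sum_jg_jv_j$. These laws are pairwise singular, because $\sum_jv_jx_j=\xi_h$ almost surely. Replacing $\xi_h$ by an independent standard normal variable gives $N(0,\Sigma)$. Therefore $\mathbb P^v=\sum_h\pi_h\mathbb P_h^v$ has the moments of $N(0,\Sigma)$ up to order $2J-1$. The procedure thus uses the same Borel map $\Psi$ for all $v$.

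Fix an integer $q>N+2$ and put $t_n=1/(1+nq)$. For $s\le q$, let $v^s$ have coordinate $(t_{n-1}-t_n)^{1/2}$ in position $s+(n-1)q$, $n\ge1$, and zeros elsewhere. These are unit vectors with disjoint supports. Take $v=\sum_sa_sv^s$, with $a$ on the unit sphere of $\mathbb R^q$. Then $\eta_d=\sum_{j>d}v_j^2$ satisfies $d\eta_d\to1$, and

$$D_d^{\Sigma_0}(\mu_h,\mu_k)=(\xi_h-\xi_k)^2\,\frac{1-\eta_d}{d\eta_d}\longrightarrow(\xi_h-\xi_k)^2 .$$

The common covariance $\Sigma_0=\Sigma^{1/2}(\mathrm{Id}-v\otimes v)\Sigma^{1/2}$ has a nonzero kernel only if $\sum_jv_j^2/\lambda_j<\infty$. That would give $\eta_d\le\lambda_d\sum_{j>d}v_j^2/\lambda_j=o(1/d)$, which is false. So (a) and (b) hold for every $a$.

Now draw $a$ uniformly and fix labels $c$. The score sequence of $Z_i$ splits into its coordinates $y_i\in\mathbb R^q$ along $v^1,\dots,v^q$ and an independent remainder whose law involves neither $a$ nor $c$. The law of $(y_1,\dots,y_N)$ is invariant under a common orthogonal transformation. Hence the law of the sample is obtained from that of the Gram matrix of the $y_i$ by a Markov kernel which does not depend on $c$.

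This Gram matrix is distributed as $G+\beta\beta^T$, where $\beta=(\xi_{c_i})_{i\le N}$ and $G$ is a standard $N\times N$ Wishart matrix with $q-1$ degrees of freedom. If $f$ is the density of $G$, then

$$\frac{f(G-\beta\beta^T)}{f(G)}=(1-\beta^TG^{-1}\beta)_+^{(q-N-2)/2}\,e^{\|\beta\|^2/2}\xrightarrow{P}1\quad\text{as }q\to\infty,$$

because $G/q$ tends to the identity. By Scheffé's argument, the total variation distance between the laws of $G+\beta\beta^T$ and $G$ tends to zero.

For large $q$, there is therefore one probability $\mathbb Q$ on $\mathbb H^N$ within $\epsilon$ of the averaged law of the sample, for all $c$. Under $\mathbb Q$, the map $\Psi$ returns some partition into $J$ groups with probability at most $1/S(N,J)$. Choose $c$ inducing that partition. Then (c) holds on average over $a$, hence for some $a$. •

### B Proof of Proposition 3.1

Define polynomials $H_j$ by $e^{mt+st^2/2}=\sum_jH_j(m,s)t^j/j!$. We allow $s$ to be negative.

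**Lemma B.1.** *Fix positive weights $\pi_1,\dots,\pi_n$ summing to one, with $n\le J$. The map*

$$(m_h,s_h)_{h\le n}\longmapsto\Big(\sum_h\pi_hH_j(m_h,s_h)\Big)_{1\le j\le2J}$$

*has bounded fibers in $\mathbb R^{2n}$.*

*Proof.* We have $H_j(tm,t^2s)=t^jH_j(m,s)$. Rescaling an unbounded sequence in a fiber so that $\max_h(|m_h|+|s_h|^{1/2})=1$, and passing to a limit, would give a nonzero point mapped to zero. We show that there is none.

Suppose $(m_h,s_h)_h$ is mapped to zero, and take $C>\max_h|s_h|$. Multiplying generating functions by $e^{Ct^2/2}$ shows that $\sum_h\pi_hN(m_h,s_h+C)$ and $N(0,C)$ share their first $2J$ moments. By (F1), the difference $f$ of their densities has at most $2J$ sign changes. Hence $pf\ge0$ for some nonzero polynomial $p$ of degree at most $2J$. Since $\int pf=0$, we get $f=0$. Distinct normal densities are linearly independent and the weights are positive, so all $(m_h,s_h)$ vanish. •

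The next lemma is a form of Amitsur's lemma on locally linearly dependent operators (see Brešar and Šemrl, 1999). The idea of treating quadratic forms of infinite rank as free variables is familiar from Erman et al. (2019).

**Lemma B.2.** *Let $y_1,\dots,y_r\in\mathbb H$ be linearly independent. Let $Q_1,\dots,Q_l$ be bounded symmetric operators, no nontrivial combination of which has finite rank. Then the image of*

$$u\longmapsto\big((\langle y_i,u\rangle)_{i\le r},\ (\langle Q_ju,u\rangle)_{j\le l}\big)$$

*has nonempty interior in $\mathbb R^{r+l}$.*

*Proof.* Let $L_u$ map $Q\in\operatorname{span}(Q_j)$ to the class of $Qu$ modulo $\operatorname{span}(y_i)$. The differential of our map at $u$ is onto if $L_u$ is injective. Choose $u$ to maximize the rank of $L_u$, and let $L_uR_1,\dots,L_uR_\rho$ be a basis of its range.

Suppose $L_uQ=0$ with $Q\ne0$. Since $Q$ has infinite rank, some $L_wQ$ lies outside that range. For small $t\ne0$, the vectors $L_{u+tw}R_i$ and $t^{-1}L_{u+tw}Q=L_wQ$ are then independent. This contradicts maximality. •

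*Proof of the proposition.* Choose a reference mixture $\mathbb P^0\in\mathcal M_J$ with moments $M$. Let $\mathcal S^0$ be the span of its component covariances. Let $Y$ be spanned by its component means and the ranges of the finite rank members of $\mathcal S^0$. Let $\mathcal Q$ be spanned by $\mathcal S^0$ and the symmetric operators with range in $Y$. Both spaces are finite-dimensional.

Let $\mathbb P$ be any mixture of at most $J$ GDs with moments $M$. Define $\mathcal S'$ and $Y'$ in the same way, from the components of both mixtures. Extend a basis of $Y$ to a basis $(y_i)$ of $Y'$. Extend a basis of $\mathcal S^0$ modulo finite rank operators to such a basis $(Q_j)$ of $\mathcal S'$. Put $x_i=\langle y_i,u\rangle$ and $w_j=\langle Q_ju,u\rangle$, and call a variable *new* if it was added in one of the extensions.

We can write

$$\langle\mu_h,u\rangle=m_h(x),\qquad\langle\Sigma_hu,u\rangle=s_h(x,w),$$

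where $m_h$ is linear and $s_h$ is a quadratic form in $x$ plus a linear form in $w$. The corresponding polynomials $m_h^0,s_h^0$ for $\mathbb P^0$ contain no new variable. Equality of the moments of order $j$ reads

$$\sum_h\pi_hH_j\big(m_h(x),s_h(x,w)\big)=\sum_h\pi_h^0H_j\big(m_h^0(x),s_h^0(x,w)\big).\tag{1}$$

By Lemma B.2, this polynomial identity holds on an open set, hence for all real $(x,w)$.

Fix the old variables. By (1) and Lemma B.1, $m_h$ and $s_h$ are bounded polynomials in the new variables. So they do not depend on the new variables, which means that $\mu_h\in Y$ and $\Sigma_h\in\mathcal Q$. •

### C Proof of Proposition 3.2

We start with some properties of domination. If $B\le B'$, the natural map $H_{B'}\to H_B$ is a contraction. Hence, for $D$ dominated by $B$,

$$\|D\|_{B'}\le\|D\|_B.\tag{2}$$

A dominated operator of finite rank also has finite rank on $H_B$, so its norm $\|\cdot\|_B$ is finite.

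For dominated $D,D'$, put

$$\langle D,D'\rangle_{B,d}=\operatorname{trace}(B_d^+D_dB_d^+D'_d),\qquad D^{(d)}(z)=z_d^TB_d^+D_dB_d^+z_d .$$

The first expression is the Hilbert–Schmidt inner product of the compressions to the image of $V_d$ in $H_B$. Thus $\|D\|_{B,d}\uparrow\|D\|_B$.

Let $Z\sim N(\mu,S)$, where $\mu$ and $S$ are dominated and are represented on $H_B$ by $m$ and $A$. The formulas for the mean and variance of a Gaussian quadratic form give

$$\mathbb E\big(D^{(d)}(Z)-\langle D,S\rangle_{B,d}\big)^2\le\big(2\|A\|^2+4\|A\|\|m\|^2+\|m\|^4\big)\|D\|_{B,d}^2 .\tag{3}$$

Below, $(\cdot,\cdot)$ and $|\cdot|$ denote the ordinary Hilbert–Schmidt inner product and norm for operators on $\mathbb H$.

**Lemma C.1.** *Let $B$ dominate an operator $b$ and all members of a finite-dimensional space $\mathcal V$ of symmetric operators. Put $\mathcal V^0=\{D\in\mathcal V:\|D\|_B<\infty\}$, and let $\Pi$ be the orthogonal projection of $\mathcal V$ on $\mathcal V\ominus\mathcal V^0$. There is a Borel map $\mathbf t:\mathbb H\to\mathcal V$ such that $\mathbf t(Z)=\Pi D_0$ almost surely whenever*

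$$Z\sim N(\mu,S),\qquad S=b+D_0+R,$$

*with $\mu$ and $R$ dominated, $D_0\in\mathcal V$ and $\|R\|_B<\infty$.*

*Proof.* Give $\mathcal V$ the inner product $[D,D']_d=\langle D,D'\rangle_{B,d}+(D,D')$. Define $\hat D_d(z)\in\mathcal V$ by

$$[\hat D_d(z),D]_d=D^{(d)}(z)-\langle D,b\rangle_{B,d}\quad\text{for all }D\in\mathcal V.$$

Then

$$[\hat D_d(Z)-D_0,D]_d=\big\{D^{(d)}(Z)-\langle D,S\rangle_{B,d}\big\}+\langle D,R\rangle_{B,d}-(D,D_0).$$

Let $D$ run over a $[\cdot,\cdot]_d$-orthonormal basis. By (3), the expectation of $[\hat D_d(Z)-D_0,\hat D_d(Z)-D_0]_d$ is bounded in $d$.

The sets $\{D:[D,D]_d\le1\}$ are compact and decrease to a subset of $\mathcal V^0$. So the maximum $\epsilon_d$ of $|\Pi D|$ on them tends to zero. Let $d_n$ be the first $d$ with $\epsilon_d\le2^{-n}$. This sequence depends only on $B$ and $\mathcal V$, and

$$\sum_n\mathbb E\,|\Pi\hat D_{d_n}(Z)-\Pi D_0|^2<\infty .$$

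Take $\mathbf t(z)=\lim_n\Pi\hat D_{d_n}(z)$ where the limit exists, and zero elsewhere. •

When $B$ is injective, $b=0$ and $\mathcal V$ is spanned by $B$, the coefficient of $B$ in $\hat D_d(z)$ is $D_d^B(z,0)$ up to a factor tending to one. The lemma thus extends the statistic of CD.

*Proof of the proposition.* Given $K\in\mathcal K$, apply the lemma to $B_K$, $b(K)$ and $\mathcal V_K$. For $S\in K$ and $z\in\mathbb H$, set

$$\tau_K(S)=\{S'\in K:\Pi(S'-S)=0\},\qquad T_K(z)=\{S'\in K:\Pi(S'-b(K))=\mathbf t(z)\}.$$

If the second set is empty, replace it by $K$. Then $S\in\tau_K(S)$, and $T_K(Z)=\tau_K(S)$ almost surely for $Z\sim N(\mu,S)$ with $\mu\in Y$. If $K$ is flat, then $\tau_K(S)=K$. Otherwise $\tau_K(S)$ has smaller dimension than $K$.

Start from $K=\mathcal Q_+$ and iterate each of the maps $K\mapsto\tau_K(S)$ and $K\mapsto T_K(z)$ a total of $\dim\mathcal Q$ times. Call the results $\tau(S)$ and $T(z)$. Singletons are flat, so $\tau(S)$ is flat. By induction, the set produced from $Z$ at each stage almost surely equals the nonrandom set produced from $S$. Reusing the same curve therefore causes no difficulty.

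It remains to check measurability. Fix a dense sequence in $\mathcal Q$, and let $p_j(K)$ be the nearest point of $K$ to its $j$th term. These points are Borel in $K$ and dense in $K$. Define $b(K)$ as their average with weights proportional to $2^{-j}/(1+|p_j(K)|)$. A supporting hyperplane through $b(K)$ contains every $p_j(K)$, so $b(K)$ is in the relative interior.

Gram–Schmidt applied to the $p_j(K)-b(K)$ gives a Borel orthonormal basis of $\mathcal V_K$. If $G_d$ is the matrix of $[\cdot,\cdot]_d$ in this basis, then $\mathcal V^0$ is the range of $\lim_dG_d^{-1}$. Hence $\Pi$, $d_n$ and $\mathbf t(z)$ are jointly Borel in $(K,z)$. Finally, intersecting closed subsets of a Euclidean space is a Borel operation (Rockafellar and Wets, 1998, Chapter 14). •

### D Proof of Proposition 3.3

By a polynomial we mean a polynomial in finitely many variables $z(u)=\langle z,u\rangle$. Write $\mathbb E_{\mu,S}$ for expectation under $N(\mu,S)$, and $\mathbb E_h$ for expectation under $\mathbb P_h$. All component means lie in $Y$, by Proposition 3.1.

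Put $b_h=b(K_h)$. For nonempty $I\subset\{1,\dots,n\}$, put $B_I=\sum_{h\in I}B_{K_h}$. By flatness and (2), $\|D\|_{B_I}<\infty$ for $D\in\mathcal V_{K_h}$ and $h\in I$.

Call $I$ *tight* if $\|b_h-b_k\|_{B_I}<\infty$ for all $h,k\in I$. In that case, for $h\in I$ and $S\in K_h$, the operator

$$B_I-|I|S=\sum_{k\in I}(b_k-S)+|I|W$$

is Hilbert–Schmidt on $H_{B_I}$. Consequently,

$$S\text{ acts on }H_{B_I}\text{ as }|I|^{-1}\mathrm{Id}\text{ plus a Hilbert–Schmidt operator.}\tag{4}$$

In particular, its kernel there is finite-dimensional, and it is boundedly invertible on the orthogonal complement of that kernel.

We prove (a) and (b) together, by contradiction.

**Step 1: a minimal linear relation.** If (b) fails, put

$$\Lambda_h(p)=\pi_h\mathbb E_hp-\pi'_h\mathbb E'_hp,\qquad I_0=\{h:\theta_h\ne\theta'_h\}.$$

If (a) fails, divide $\Theta$ into countably many cells according to the dimensions of the kernels of $\Sigma_h$ on $H_{B_I}$, for all tight $I$ and $h\in I$. Some cell is uncountable. It therefore contains a point $\theta$ and points $\theta^j\ne\theta$ converging to it. Along a subsequence,

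$$\frac{\theta^j-\theta}{|\theta^j-\theta|}\longrightarrow\dot\theta=(\dot\pi_h,\dot\mu_h,\dot\Sigma_h)_h\ne0,$$

with $\dot\mu_h\in Y$ and $\dot\Sigma_h\in\mathcal V_{K_h}$. Let $\Lambda_h(p)$ be the derivative of $\pi_h\mathbb E_hp$ at $\theta_h$ in the direction $\dot\theta_h$, and put $I_0=\{h:\dot\theta_h\ne0\}$.

In both cases, $I_0$ is nonempty and $\sum_{h\in I_0}\Lambda_h(p)=0$ whenever $\deg p\le2J$.

On these polynomials, $\Lambda_h$ is a fixed finite linear combination of functionals $\mathbb E_{\mu,S}$ with $(\mu,S)\in Y\times K_h$. To see this for the derivative, note that $\mathbb E_{\mu,S}p$ is a polynomial of degree at most $2J$ on the affine hull of $Y\times K_h$. Evaluations at the points of a set with nonempty interior span all linear functionals on such polynomials.

Choose a nonempty $I\subset I_0$ of least size for which there are nonzero numbers $\gamma_h$ with

$$\sum_{h\in I}\gamma_h\Lambda_h(p)=0\quad\text{whenever }\deg p\le2|I|.\tag{5}$$

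Such a set exists because $|I_0|\le J$. Write $B=B_I$.

**Step 2: the set $I$ is tight.** Suppose not. Then $\rho_d=\max_{h,k\in I}\|b_h-b_k\|_{B,d}\to\infty$. Along a subsequence, the maximum is attained by one difference $\Delta=b_{h_0}-b_{k_0}$. By Cauchy–Schwarz, along a further subsequence,

$$\rho_d^{-2}\langle\Delta,b_h-b_{k_0}\rangle_{B,d}\longrightarrow\alpha_h\in[-1,1]\quad\text{for }h\in I.$$

Here $\alpha_{h_0}=1$ and $\alpha_{k_0}=0$. Consider the quadratic polynomials

$$r_d(z)=\rho_d^{-2}\big\{\Delta^{(d)}(z)-\langle\Delta,b_{k_0}\rangle_{B,d}\big\}.$$

Let $(\mu,S)\in Y\times K_h$, with $h\in I$. By (3) and the bound $|\langle\Delta,S-b_h\rangle_{B,d}|\le\rho_d\|S-b_h\|_B$, we have $r_d\to\alpha_h$ in $L^2(N(\mu,S))$.

It follows that $\Lambda_h(r_dp)\to\alpha_h\Lambda_h(p)$ when $\deg p\le2|I|-2$. By (5), $\sum_h\gamma_h\alpha_h\Lambda_h$ vanishes on these polynomials. This relation includes $h_0$ and omits $k_0$, contradicting the minimality of $I$.

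**Step 3: a polynomial which isolates one population.** For $h\in I$, let $m_h$ and $A_h$ represent $\mu_h$ and $\Sigma_h$ on $H_B$. By domination, $z(u)$ extends to $u\in H_B$ as an $L^2$ limit, simultaneously under the finitely many GDs involved. Gaussian moments are continuous in these vectors $u$, so (5) holds for polynomials in the extended variables.

The affine functions $z(u)-t$ which vanish $\mathbb P_h$-almost surely form the finite-dimensional space

$$\mathcal N_h=\{z(u)-t:\ A_hu=0,\ t=\langle m_h,u\rangle\}.$$

Here a function is identified with the pair $(u,t)$, and from now on inner products are those of $H_B$.

The spaces $\mathcal N_h$, $h\in I$, are distinct. Indeed, suppose $\mathcal N_h=\mathcal N_k$ with $h\neq k$, and take an orthonormal basis $(w_i)$ of $H_B$ which begins with a basis of the common kernel. The variables $z(w_i)$ generate the Borel $\sigma$-field of $\mathbb H$ up to $(\mathbb P_h+\mathbb P_k)$-null sets. Those from the kernel take the same constant values under both laws. The others have equivalent joint laws, by (4) and (F2). This contradicts the singularity of $\mathbb P_h$ and $\mathbb P_k$.

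Relabel so that $1\in I$ minimizes $\dim\mathcal N_h$. For every other $k\in I$, we can then choose $f_k\in\mathcal N_k\setminus\mathcal N_1$. Put

$$F=\prod_{k\in I\setminus\{1\}}f_k,$$

with $F=1$ if $I=\{1\}$. Under $\mathbb P_1$, each factor is a nonzero constant or a nondegenerate normal variable. Hence $F\ne0$ almost surely under $\mathbb P_1$. Also, (5) applies to $F^2r$ whenever $\deg r\le2$.

**Step 4: proof of (b).** For $k\in I\setminus\{1\}$, the function $f_k$ vanishes almost surely under $\mathbb P_k$, hence also under $\mathbb P'_k$. So (5) gives $\Lambda_1(F^2r)=0$ whenever $\deg r\le2$.

Let $\sigma=\log\big(\pi_1d\mathbb P_1/\pi_1'd\mathbb P_1'\big)$. The corresponding logarithms for the projections on $V_d$ are polynomials of degree at most two. They converge to $\sigma$ almost surely by martingale convergence, and in $L^2$ under both laws by (F3). Therefore

$$0=\pi_1\mathbb E_1[F^2\sigma]-\pi_1'\mathbb E'_1[F^2\sigma]=\pi_1'\,\mathbb E_1'\big[F^2\sigma(e^\sigma-1)\big].$$

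Since $\sigma(e^\sigma-1)>0$ for $\sigma\ne0$, we get $\sigma=0$ almost surely. Thus $\theta_1=\theta_1'$, contradicting $1\in I_0$.

**Step 5: proof of (a).** For $h\in I$, let $\dot m_h$, $\dot A_h$ and $A_h^j$ represent $\dot\mu_h$, $\dot\Sigma_h$ and $\Sigma_h^j$ on $H_B$. We have $A_h^j\to A_h$ in norm. The nonzero spectrum of $A_h$ is bounded away from zero, and the kernels have equal finite dimensions by the choice of the cell. Hence the projections on the kernels converge.

Given $u,u'\in\ker A_h$, take $u^j\in\ker A_h^j$ with $u^j\to u$. Then $\langle u^j,(A_h^j-A_h)u'\rangle=0$. Dividing by $|\theta^j-\theta|$ and taking limits gives $\langle\dot A_hu,u'\rangle=0$. Since $A_h$ has closed range,

$$\dot A_h(\ker A_h)\subset\operatorname{range}A_h.\tag{6}$$

Let $\nabla$ be the formal gradient, with $\nabla z(u)=u$. Differentiation of the Gaussian generating function gives

$$\Lambda_h(p)=\dot\pi_h\mathbb E_hp+\pi_h\mathbb E_h\Big[\langle\dot m_h,\nabla p\rangle+\tfrac12\operatorname{trace}(\dot A_h\nabla^2p)\Big].\tag{7}$$

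Put $\bar z_h(v)=z(v)-\langle m_h,v\rangle$. Gaussian integration by parts reads

$$\mathbb E_h\langle A_hv,\nabla p\rangle=\mathbb E_h[\bar z_h(v)\,p].\tag{8}$$

Let $f=z(u)-t\in\mathcal N_h$, and use (6) to write $\dot A_hu=A_hv$. In (7) applied to $fp$, every term which retains the factor $f$ vanishes. By (8), what remains is

$$\Lambda_h(fp)=\pi_h\mathbb E_h[g_fp],\qquad g_f=\langle\dot m_h,u\rangle+\bar z_h(v).\tag{9}$$

In particular, $\Lambda_k$ annihilates multiples of $f_k^2$. So (5) again yields

$$\Lambda_1(F^2r)=0\quad\text{whenever }\deg r\le2.\tag{10}$$

Take $f\in\mathcal N_1$ and $r=fg_f$. By (9) and (10), $\mathbb E_1[F^2g_f^2]=0$, so $g_f=0$ almost surely under $\mathbb P_1$. Its mean and variance vanish, which gives $\langle\dot m_1,u\rangle=0$ and $\dot A_1u=0$ for all $u\in\ker A_1$. Consequently,

$$\dot m_1=A_1v_0,\qquad\dot A_1=A_1GA_1,$$

where $v_0=A_1^+\dot m_1$ and $G=A_1^+\dot A_1A_1^+$.

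By flatness, $G$ is Hilbert–Schmidt. Let $G=\sum_i\kappa_i\,e_i\otimes e_i$ be its spectral decomposition. Applying (8) once to the first-order term of (7), and twice to the second-order term, gives $\Lambda_1(p)=\mathbb E_1[\sigma p]$, with

$$\sigma=\dot\pi_1+\pi_1\bar z_1(v_0)+\frac{\pi_1}2\sum_i\kappa_i\big\{\bar z_1(e_i)^2-\langle A_1e_i,e_i\rangle\big\}.$$

The variance of any finite block of this series is at most $2\|A_1\|^2$ times the sum of its $\kappa_i^2$. So the series converges in $L^2(\mathbb P_1)$, and in every $L^p(\mathbb P_1)$ by (F3).

Let $r$ in (10) run through the partial sums defining $\sigma$. We obtain $\mathbb E_1[F^2\sigma^2]=0$, so $\sigma=0$ and $\Lambda_1=0$. Testing on polynomials of degrees zero, one and two gives $\dot\theta_1=0$. This contradicts $1\in I_0$. •

### E Proof of Theorem 2.3

Fix $M$. A *configuration* $\omega=(n,\theta,c)$ consists of the parameters $\theta$ of a singular mixture with $n\le J$ components and moments $M$, together with a complete label vector $c$. Components are numbered in order of first appearance in $c$. Let $\mathbb Q_\omega=\bigotimes_i\mathbb P_{c_i}$.

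By Proposition 3.1, the set $\Omega$ of configurations lies in a finite union of Euclidean spaces. It is Borel, since the moment equations are closed conditions and the total variation distance between GDs is Borel in their parameters. Define the Borel map

$$\varphi:\Omega\to\mathcal K^N,\qquad\varphi(\omega)=\big(\tau(\Sigma_{c_1}),\dots,\tau(\Sigma_{c_N})\big).$$

By Proposition 3.2, $(T(Z_1),\dots,T(Z_N))=\varphi(\omega)$ almost surely under $\mathbb Q_\omega$. Since $c$ is complete, $c$ and $\varphi(\omega)$ determine $\tau(\Sigma_h)$ for every $h$. Proposition 3.3(a) then shows that $\varphi$ has countable fibers.

Distinct configurations in one fiber have singular laws. Indeed, if $\mathbb Q_\omega$ and $\mathbb Q_{\omega'}$ are not singular, the HFp makes $\mathbb P_{c_i}$ and $\mathbb P'_{c'_i}$ equivalent for every $i$. Each mixture has pairwise singular components, so $c_i=c_l$ if and only if $c'_i=c'_l$. Hence $c=c'$, and Proposition 3.3(b) gives $\theta=\theta'$.

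Take a refining sequence of finite partitions which generates the Borel sets of $\mathbb H^N$. Let $C_j(\mathbf z)$ be the cell of the $j$th partition containing $\mathbf z$. Say that $\omega$ *defeats* $\omega'$ at $\mathbf z$ if $\mathbb Q_\omega(C_j(\mathbf z))>0$ for all $j$ and

$$\mathbb Q_{\omega'}(C_j(\mathbf z))\big/\mathbb Q_\omega(C_j(\mathbf z))\longrightarrow0 .$$

This relation is jointly Borel. If the two laws are singular, martingale convergence shows that, $\mathbb Q_\omega$-almost surely, $\omega$ defeats $\omega'$ and $\omega'$ does not defeat $\omega$.

Given $\mathbf z$, consider the fiber of $\varphi$ over $(T(z_1),\dots,T(z_N))$. Return the member which defeats all the others, or a fixed default value if there is none. By (F4), the fibers can be enumerated by Borel maps, so this rule is Borel. The true fiber is countable, so under $\mathbb Q_\omega$ the rule returns $\omega$ almost surely. •

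### F Proof of Theorem 2.4

(a) Subtract the known mean of the mixture. Its covariance $\Sigma=\sum_h\pi_h(\Sigma_h+\mu_h\otimes\mu_h)$ then dominates every $\Sigma_h$ and $\mu_h$. Choose a reference mixture in $\mathcal M^*$ with the given four moments, and let $\mathcal S^0$ be the span of its component covariances.

The derivation of (1) did not use the number of components. Taking $j=4$ and $x=0$ there gives

$$\sum_h\pi_hs_h(0,w)^2=\sum_h\pi_h^0s_h^0(0,w)^2 .$$

Setting the old variables to zero shows that no linear form $s_h(0,w)$ contains a new variable. Thus $\Sigma_h=S_h+R_h$, with $S_h\in\mathcal S^0$ and $R_h$ of finite rank. The operator $R_h$ is a difference of dominated operators, so $\|R_h\|_\Sigma<\infty$.

Apply Lemma C.1 with $B=\Sigma$, $b=0$ and $\mathcal V=\mathcal S^0$. Under $\mathbb P_h$ we have $\mathbf t(Z)=\Pi S_h$ almost surely. These values are distinct, since $\Pi S_h=\Pi S_k$ implies $\|\Sigma_h-\Sigma_k\|_\Sigma<\infty$.

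(b) We use the standard device of random signs (Ingster and Suslina, 2003). Fix an injective covariance $\Sigma$ with eigenpairs $(\lambda_j,\phi_j)$. Put $\delta_j=\delta/\sqrt j$, where $0<\delta<1/2$. For a sequence of signs $(\sigma_j)$, mix with equal weights the two centered GDs with eigenfunctions $\phi_j$ and eigenvalues $\lambda_j(1\pm\sigma_j\delta_j)$. This mixture has the first three moments of $N(0,\Sigma)$. It belongs to $\mathcal M^*$ because $\sum_j\delta_j^2=\infty$.

Draw the signs independently and uniformly. For any labels, the averaged law of the sample is a product over $j$. The densities of $N(0,1+a)$ and $N(0,1+a')$ relative to $N(0,1)$ have inner product $(1-aa')^{-1/2}$ in $L^2(N(0,1))$. So the chi-square divergence of the averaged law from $N(0,\Sigma)^{\otimes N}$ is

$$\prod_j\frac{(1-\delta_j^2)^{-N/2}+(1+\delta_j^2)^{-N/2}}2-1=\prod_j\big(1+O_N(\delta^4/j^2)\big)-1 .$$

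This tends to zero as $\delta\to0$. The last paragraph of Section A now applies, with $J=2$ and $\mathbb Q=N(0,\Sigma)^{\otimes N}$. •
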